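# Zeroth-Order Optimization is Single-Step Policy Optimization Exactly for Elliptical Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-Order Optimization (ZOO) replaces gradients by finite differences along random directions. Qiu et al. (2025) identified it with single-step Policy Optimization (PO) for Gaussian directions and proposed an importance-sampling extension to spherical and coordinate directions. We determine the exact scope of this equivalence among all nondegenerate direction laws with four moments. For an elliptical law, ZOO is a preconditioned REINFORCE method, sample by sample. For *every* other law, ZOO diverges almost surely on some smooth, strictly convex, coercive objective. On another objective its mean dynamics has an attracting limit cycle, which no policy, reward or preconditioner can explain. We then quantify the failure. On strongly convex objectives, the worst-case error of a stationary point is $\frac12L\mu^2(\kappa\delta^2+O(1))$, where $\kappa$ is the condition number and the defect $\delta$ vanishes exactly when the equivalence holds. We also prove that a general linear finite-difference scheme is a policy gradient if and only if it maps convex functions to monotone fields. Finally, we remove the non-vanishing term $B_2$ from the convergence guarantee of the ZoAR algorithm.

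## 1 Introduction

ZOO minimizes $F(\theta)=\mathbb E_\xi[f(\theta;\xi)]$ from function values, usually by differencing at a radius $\mu$ along a random direction. Gaussian, spherical, coordinate and random-sign directions are all in common use. After normalization they have the same mean update as $\mu\to0$, but implementations commonly keep $\mu$ fixed. In parallel, PO trains a randomized policy with score-function estimators such as REINFORCE (Williams, 1992). Qiu et al. (2025, Thms. 3.1–3.3 and Cor. 3.4) connect the two subjects for three direction laws and use the connection to design ZoAR. This leaves open which laws admit such an interpretation, and what is lost when a law does not. Earlier work is discussed in Appx. A.

Our **first** contribution is a dichotomy covering all direction laws (Thm. 3.1). The equivalence holds for elliptical laws. For every other law it fails even if the policy and the preconditioner may depend on the objective, and the stochastic algorithm can diverge on a convex problem. The closest earlier result, by Kaya and Hashemi (2026), ties conservativeness of the mean update to spherical symmetry and exhibits a local instability for low-rank perturbations. We obtain global divergence and limit cycles for every non-elliptical law, however close to Gaussian. Thm. 3.4 characterizes the equivalence for general linear schemes.

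Our **second** contribution is a quantitative version of the equivalence (Thm. 3.2). Standard analyses bound the norm of the bias and give an error of order $\kappa L\mu^2$, whereas analyses specific to Gaussian or spherical smoothing avoid the factor $\kappa$. We find the exact coefficient of $\kappa$ for every isotropic law. For random signs the error is $(1+o(1))\kappa dL\mu^2/32$. For spherical directions of the same length it is at most $dL\mu^2/2$ (Sec. 5).

Our **third** contribution concerns ZoAR (Sec. 4). For bounded rotation-invariant directions, its optimization error tends to zero with the actual averaged baseline and a fixed number of queries per step.

## 2 Preliminaries

**Problem Setup.** Throughout, $d\ge2$ and $\mu>0$ are fixed, and $|\cdot|$ is the Euclidean norm. Objectives have a Lipschitz gradient unless stated otherwise, and $L$-*smooth* means that its Lipschitz constant is at most $L$. The direction $u\in\mathbb R^d$ has a law $p$ with
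$$\mathbb E|u|^4<\infty,\qquad \Sigma\triangleq\mathbb E[uu^\top]\succ0 .$$
We do not assume a density or a zero mean. We call $p$ *isotropic* if $\Sigma=I$, and *elliptical* if the law of $\Sigma^{-1/2}u$ is invariant under all orthogonal maps.

**Zeroth-Order Optimization.** For i.i.d. directions $u_1,\dots,u_K\sim p$ independent of $\xi$, the estimator and its *mean update* are
$$\hat\nabla F(\theta)\triangleq\frac1K\sum_{k=1}^K\frac{f(\theta+\mu u_k;\xi)-f(\theta;\xi)}{\mu}u_k,\qquad G_F(\theta)\triangleq\mathbb E\Big[\frac{F(\theta+\mu u)-F(\theta)}{\mu}u\Big].\tag{1}$$
ZO-SGD is the iteration $\theta_t=\theta_{t-1}-\eta_t\hat\nabla F(\theta_{t-1})$, with fresh samples and deterministic step sizes. The *mean flow* is $\dot\theta=-G_F(\theta)$.

**Policy Optimization and REINFORCE.** A single-step policy $\pi_\theta$ has objective $J(\theta)=\int F\,d\pi_\theta$. A *location policy* is the law of $\theta+\mu a$ for a fixed random vector $a$.

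Let $p_\theta$ be the law of the query $\theta+\mu u$. We say that $\pi_\theta$ has *score* $s_\theta$ relative to $p_\theta$ if
$$\nabla_\theta\int F\,d\pi_\theta=\int F\,s_\theta\,dp_\theta\qquad\text{for all }F\in C_c^\infty .$$
For smooth positive densities, $s_\theta$ is the usual weighted score $(\pi_\theta/p_\theta)\nabla\ln\pi_\theta$. The weak formulation (cf. Pflug, 1996) also covers singular laws. With queries $x_k=\theta+\mu u_k$ and baseline $f(\theta;\xi)$, the REINFORCE estimator is
$$\hat\nabla J(\theta)\triangleq\frac1K\sum_{k=1}^Ks_\theta(x_k)\big(f(x_k;\xi)-f(\theta;\xi)\big).$$

## 3 The Exact Scope of the Policy Optimization Framework

We first decide when the equivalence holds (Sec. 3.1). We then measure the cost of its failure (Sec. 3.2) and treat general finite-difference schemes (Sec. 3.3).

### 3.1 Equivalence or Divergence

Our main result is the following (proof in Appx. B.2–B.4).

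**Theorem 3.1 (Equivalence Dichotomy).**

**(A)** *Let $p$ be elliptical, and put $\rho=|\Sigma^{-1/2}u|$. Let $\rho^*$ have the law of $\rho$ reweighted by $\rho^2/d$. Let $w$ be independent of $\rho^*$ and uniform in the unit ball. The location policy with $a=\rho^*\Sigma^{1/2}w$ satisfies, for every objective,*
$$G_F=\Sigma\nabla J,\qquad\text{and}\qquad\hat\nabla F=\Sigma\,\hat\nabla J\quad\text{sample by sample.}$$
*It is the only such location policy. It equals $p_\theta$ if and only if $p$ is Gaussian.*

**(B)** *Let $p$ be non-elliptical. Then both of the following hold.*

1. *There are a $C^\infty$, strictly convex, coercive, Lipschitz objective $F$ with bounded Hessian, and constants $c,\eta_0>0$, such that $|G_F|\ge c$ everywhere. With exact evaluations, any $K$, any $\theta_0$, and any steps $0<\eta_t\le\eta_0$ with $\sum_t\eta_t=\infty$, ZO-SGD satisfies*
$$\liminf_{T\to\infty}\frac{F(\theta_T)}{\eta_1+\dots+\eta_T}\ge c\qquad\text{almost surely.}$$
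2. *There is $F\in C_c^\infty$ whose mean flow has a hyperbolic attracting periodic orbit. Hence $G_F$ cannot be written as $D(\theta)\nabla J(\theta)$ for any differentiable $J$ and any positive definite matrices $D(\theta)$.*

**Remark.** For standard Gaussian directions, (A) is Thm. 3.2 of Qiu et al. (2025). For the unit sphere, it gives the uniform policy on a ball and $\hat\nabla J=d\,\hat\nabla F$. The mean identity in (A) is a known form of Stein's lemma (Appx. A). The new content is (B), which shows that (A) extends to no further law.

Coordinate directions fall under (B). The coordinate case of Thm. 3.3 of Qiu et al. is therefore only an algebraic identity: the Gaussian policy is not absolutely continuous with respect to the proposal, and no other policy can take its place.

Part (B) is stronger than the failure of $G_F$ to be a gradient. For a nonzero skew matrix $S$, the field $(I+S)\theta$ is not a gradient, yet descending along it minimizes $|\theta|^2$.

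### 3.2 The Price of Non-Equivalence

Let $p$ be isotropic. Define its *defect* by
$$\delta\triangleq\sup_{v,H}\ \mathbb E\big[(v\cdot u)\,(H(0)-H(u))\big].\tag{2}$$
Here $v$ ranges over unit vectors, and $H$ over convex $1$-smooth functions with $H(\theta+tv)=H(\theta)$ for all $\theta,t$. Thus $\delta$ is the largest push that the estimator can produce along a direction in which the objective is flat.

Put $M_3\triangleq\mathbb E|u|^3$ and $M_4\triangleq\|\mathbb E[|u|^2uu^\top]\|_{\rm op}$. For $\kappa\ge1$, the worst-case error of a stationary point is
$$\mathcal E\triangleq\sup\big\{F(\theta)-\min F:\ F\text{ is }L\text{-smooth and }(L/\kappa)\text{-strongly convex},\ G_F(\theta)=0\big\}.$$
The next theorem determines it up to a term independent of $\kappa$ (proof in Appx. B.5).

**Theorem 3.2 (Exact Error Floor).** *For isotropic $p$, we have $\delta=0$ if and only if $p$ is elliptical. For every $\kappa\ge1$,*
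$$\Big|\frac{2\mathcal E}{L\mu^2}-\kappa\delta^2\Big|\le M_4+2M_3^2 .$$
*If all third moments $\mathbb E[u_iu_ju_k]$ vanish, then*
$$\frac{(\kappa-1)^2}{\kappa}\delta^2\ \le\ \frac{2\mathcal E}{L\mu^2}\ \le\ \frac{(\kappa-1)^2}{\kappa}\delta^2+M_4 .$$

**Remark.** The error stays bounded as $\kappa\to\infty$ exactly when ZOO is PO. A Gaussian estimator is also biased for $\nabla F$, but its defect is zero, and only the defect is amplified by poor conditioning. The upper bound carries over to the stochastic algorithm.

**Corollary 3.3 (Defect-Aware Convergence).** *Let $p$ be isotropic with vanishing third moments. Let $F$ be $L$-smooth and $(L/\kappa)$-strongly convex, with minimizer $\theta^*$. Run ZO-SGD with constant step $\eta$, and suppose $\mathbb E|\hat\nabla F(\theta_t)|^2\le V$ for $t<T$. Then $\bar\theta=\frac1T\sum_{t=0}^{T-1}\theta_t$ satisfies*
$$\mathbb EF(\bar\theta)-F(\theta^*)\le\frac{|\theta_0-\theta^*|^2}{2\eta T}+\frac{\eta V}2+\frac{L\mu^2}2\Big(\frac{(\kappa-1)^2}{\kappa}\delta^2+M_4\Big).$$

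### 3.3 Generalization to Arbitrary Finite Differences

Consider an estimator $\mu^{-1}\sum_jf(\theta+\mu u_j;\xi)w_j$. Its offsets $u_j$ and vector weights $w_j$ are independent of $\xi$ and have a fixed joint law. With the vector measure $\nu=\mathbb E\sum_jw_j\delta_{u_j}$, where $\delta_u$ is a point mass, its mean update is
$$G_F(\theta)=\frac1\mu\int F(\theta+\mu u)\,\nu(du).$$
We assume integrability and exactness on affine functions:
$$\int(1+|u|^2)\,d|\nu|<\infty,\qquad\nu(\mathbb R^d)=0,\qquad\int\nu(du)\,u^\top=I.\tag{3}$$
This includes central differences, higher-order stencils and dependent directions. The PO schemes among them have an intrinsic description (proof in Appx. B.6).

**Theorem 3.4 (General Equivalence).** *Assume (3).*

1. *There is a location policy with $G_F=\nabla J$ for all $F\in C_c^\infty$ if and only if $G_F$ is monotone for every convex $C^\infty$ function $F$ with bounded Hessian.*
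2. *If $G_F$ fails to be a gradient for some $F\in C_c^\infty$, then the mean flow of some objective in $C_c^\infty$ has a hyperbolic attracting periodic orbit.*

**Remark.** Monotone means $\langle G_F(\theta)-G_F(\theta'),\theta-\theta'\rangle\ge0$. This one inequality forces both the existence of a potential and the nonnegativity of the smoothing kernel.

## 4 Averaged Baseline and Query Reuse

We recall ZoAR (Qiu et al., 2025, Algo. 1). At step $t$ it draws $K$ directions and a fresh $\xi_t$, and observes the values $y=f(\theta_{t-1}+\mu u;\xi_t)$. The buffer $\mathcal H_t$ holds the pairs $(u,y)$ from the last $N$ steps, and $b_t$ is the average of their values. With coordinatewise operations,
$$\mathbf g_t=\frac1{|\mathcal H_t|-1}\sum_{(u,y)\in\mathcal H_t}\frac{y-b_t}{\mu}u,\qquad\mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)\mathbf g_t,$$
$$\mathbf v_t=\beta_2\mathbf v_{t-1}+(1-\beta_2)\mathbf m_t^2,\qquad\theta_t=\theta_{t-1}-\eta\,\mathbf m_t/\sqrt{\mathbf v_t+\zeta}.$$
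We take $NK\ge2$, $\beta_1,\beta_2\in(0,1)$, $\eta\in(0,1]$, $\zeta>0$, $\mathbf m_0=0$ and $\mathbf v_0\ge0$. We set $\mathbf g_t=0$ if $|\mathcal H_t|=1$.

**Theorem 4.1 (Convergence of ZoAR).** *Let $p$ have bounded support and $\Sigma=\sigma^2I$. Consider objectives with $f$ bounded and $F$ Lipschitz and $L$-smooth.*

1. *If $p$ is elliptical, there is $C$ independent of $\eta,\beta_2,T$ such that*
$$\frac1T\sum_{t=1}^T\mathbb E|G_F(\theta_t)|^2\le C\Big(\frac1{\eta T}+\eta+1-\beta_2\Big).\tag{4}$$
*In particular, for $\eta=1-\beta_2=\epsilon^2$, $T\ge\epsilon^{-4}$, and $a$ as in Thm. 3.1,*
$$\frac1T\sum_{t=1}^T\mathbb E|\nabla F(\theta_t)|\le O(\epsilon)+L\mu\,\mathbb E|a| .$$
2. *If $p$ is not elliptical, some objective in this class has $\inf|G_F|>0$. Then no update rule can achieve (4).*

**Remark.** The proof is in Appx. B.7. The convergence theorem of Qiu et al. (2025) treats the sphere and substitutes an ideal baseline for $b_t$. Its bound has a further term $B_2$. For fixed $N,K,\mu$ and positive variance bounds, that term is at least a constant times $(1-\beta_2)^{-1/2}$, so it does not vanish with $\epsilon$. Part 1 leaves only the smoothing error.

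## 5 Examples

### 5.1 Standard Direction Laws

The defects of the usual discrete laws can be computed (proof in Appx. B.8).

**Proposition 5.1 (Defects of Standard Laws).**

| Uniform law on | Method | Defect |
|---|---|---|
| $\{\sqrt d\,e_i\}$ | forward coordinate differences | $\delta=\frac{d-1}2$ |
| $\{\pm\sqrt d\,e_i\}$ | symmetric coordinate differences | $\frac{d-1}4(1-\frac2d)\le\delta\le\frac{d-1}4$ |
| $\{\pm1\}^d$ | random signs | $\frac{\sqrt d}4(1-\frac1d)(1-\frac2d)\le\delta\le\frac{\sqrt d}4$ |

**Remark.** For a symmetric law, forward and central differences have the same mean update, so the last row covers SPSA (Spall, 1992). Random signs and the sphere of radius $\sqrt d$ both have $M_4=d$. Thm. 3.2 gives $\mathcal E=(1+o(1))\kappa dL\mu^2/32$ for the former as $\kappa,d\to\infty$, and $\mathcal E\le dL\mu^2/2$ for the latter.

### 5.2 An Explicit Oscillator

Take random signs, $d=2$ and $\mu=1$. Use coordinates $z=n\cdot\theta$ and $x=v\cdot\theta$, where $n=(\cos\frac\pi8,\sin\frac\pi8)$ and $v=(-\sin\frac\pi8,\cos\frac\pi8)$. Then $\mathbb E[(v\cdot u)(n\cdot u)^3]=\frac12$ and $\mathbb E(n\cdot u)^4=\frac32$. For the quartic $F=(z^4-xz-9z^2)/12$, expanding (1) gives the mean flow
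$$\dot x=-\frac z{12},\qquad\dot z=z-\frac{z^3}3+\frac x{12}.$$
Hence $\ddot z-(1-z^2)\dot z+z/144=0$, which is a van der Pol oscillator.

## 6 Conclusion

The identification of random-direction ZOO with single-step PO is valid precisely for elliptical directions. Every other law admits divergence on a convex problem and an attracting cycle. For isotropic laws, one explicit number measures the failure and gives the exact leading error on ill-conditioned problems.

## Appendix A Related Work

**Smoothing and Policy Gradients.** The score-function view of Gaussian perturbations goes back to Williams (1992) and Sehnke et al. (2010). Qiu et al. (2025) develop it into a framework for ZOO, and Qiu et al. (2026) extend that framework to Hessians. Smoothing identities are classical for spheres (Flaxman et al., 2005), ellipsoids (Hazan, 2019, Cor. 6.8) and Gaussians (Nesterov and Spokoiny, 2017). Landsman and Nešlehová (2008) give Stein's lemma for elliptical laws. Thm. 3.1(A) expresses these facts in PO terms, and its last assertion is Stein's characterization of the Gaussian.

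**Non-Conservative Mean Updates.** Kaya and Hashemi (2026) relate conservativeness to spherical symmetry through the alignment of Fourier modes. They show that low-rank perturbations can reverse the local stability of an optimum. Our Lemma B.1 uses the same Fourier criterion. It is essentially the characterization of spherical laws by Eaton (1986), adapted to uncentered directions. Our contribution begins with the constructions that turn any violation of this criterion into divergence, a cycle, and an error proportional to $\kappa$.

**Biased and Adaptive Updates.** Bias bounds for finite differences (Berahas et al., 2022), combined with analyses of biased SGD (Ajalloeian and Stich, 2020), give errors proportional to $\kappa$ times the squared bias. Thm. 3.2 replaces the bias by the defect and supplies a matching lower bound. Lemma B.3 is an inexact-oracle inequality in the spirit of Devolder et al. (2014). Appx. B.7 freezes the adaptive preconditioner at an earlier time, a standard device (e.g., Défossez et al., 2022).

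## Appendix B Proofs

### B.1 Normalization and Notation

Put $\tilde u=\Sigma^{-1/2}u$, $\tilde\theta=\Sigma^{-1/2}\theta/\mu$ and $F(\theta)=\mu^2\tilde F(\tilde\theta)$. The estimator (1) equals $\mu\Sigma^{1/2}$ times the estimator for $\tilde F$ with directions $\tilde u$ and radius $1$. This change of variables therefore preserves ZO-SGD and the mean flow. It also turns $G_{\tilde F}=\nabla\tilde J$ into $G_F=\Sigma\nabla J$. **Except in the proof of Thm. 4.1(1), we assume $\Sigma=I$ and $\mu=1$.**

The estimator (1) then satisfies (3) with $\nu(du)=u\,p(du)-(\mathbb Eu)\delta_0(du)$. For any $\nu$ satisfying (3),
$$\hat\nu(\omega)\triangleq\int e^{i\omega\cdot u}\nu(du)=i\omega+O(|\omega|^2).\tag{5}$$
For a quadratic polynomial $Q$, Taylor's formula gives
$$G_Q=\nabla Q+\tfrac12\int(u^\top\nabla^2Q\,u)\,\nu(du),\tag{6}$$
and the last term is a constant vector.

A *witness* is an orthonormal pair $v,n$ together with $t>0$ such that $v\cdot\hat\nu(tn)\ne0$.

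**Lemma B.1.** *Every non-elliptical $p$ has a witness.*

*Proof.* Let $\varphi$ be the characteristic function of $p$, and put $\varphi_0(\omega)=\varphi(\omega)-i\omega\cdot\mathbb Eu$. Then $\nabla\varphi_0=i\hat\nu$. If there is no witness, all derivatives of $\varphi_0$ tangent to spheres about the origin vanish. These spheres are connected, so $\varphi_0$ is radial. Hence $2i\omega\cdot\mathbb Eu=\varphi(\omega)-\varphi(-\omega)$ is bounded, which forces $\mathbb Eu=0$. Thus $\varphi$ is radial and $p$ is elliptical. ∎

Given a witness, write $\theta=(x,z,y)$ with $x=v\cdot\theta$, $z=n\cdot\theta$, and $y$ the remaining $d-2$ orthonormal coordinates. Write $u=(u_x,u_z,u_y)$ likewise. For an objective $h(z)$, the mean update depends only on $z$, and we denote it by
$$G_h=(A_h(z),B_h(z),C_h(z)).$$
By the definition of a witness, some $h_0\in\{\cos tz,\sin tz\}$ has $A_{h_0}(0)\neq0$.

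For a unit vector $v$ we write $P=I-vv^\top$. We fix $\chi\in C_c^\infty$ equal to $1$ on the unit ball.

### B.2 Proof of Thm. 3.1(A)

Write $u=\rho s$, with $s$ uniform on the unit sphere and independent of $\rho$. The divergence theorem gives $\mathbb E_s[F(\theta+\rho s)s]=\frac\rho d\mathbb E_w\nabla F(\theta+\rho w)$. Since $\mathbb Eu=0$ and $\mathbb E\rho^2=d$,
$$G_F(\theta)=\mathbb E\Big[\frac{\rho^2}d\nabla F(\theta+\rho w)\Big]=\mathbb E\nabla F(\theta+\rho^*w)=\nabla J(\theta).$$
The last step is justified by $\mathbb E(\rho^*)^2=\mathbb E\rho^4/d<\infty$.

In the original variables, this identity reads $\nabla J=\int F(x)\,\mu^{-2}\Sigma^{-1}(x-\theta)\,p_\theta(dx)$. So $s_\theta(x)=\mu^{-2}\Sigma^{-1}(x-\theta)$, and $\hat\nabla F=\Sigma\hat\nabla J$ follows by substitution.

Let $q$ be the characteristic function of any $a$ for which $G_F=\nabla J$ holds for all $F$. Testing on sines and cosines gives $\nabla\varphi(\omega)=-\omega q(\omega)$, which determines $q$. Finally, $q=\varphi$ holds if and only if $\nabla\varphi=-\omega\varphi$, that is, $\varphi(\omega)=e^{-|\omega|^2/2}$. ∎

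### B.3 Proof of Thm. 3.1(B1)

We build a convex valley whose walls push the iterate along its floor.

**The walls.** Fix a witness and put $\psi(z)=\sqrt{1+z^2}$. Cutting off $h_0$ and using dominated convergence gives $h_1\in C_c^\infty(\mathbb R)$ with $A_{h_1}(0)\ne0$. For small $s>0$, both functions $\psi\pm sh_1$ have positive second derivative. At least one of them, which we call $h_2$, has $A_{h_2}(0)\ne0$.

The derivative $h_2'$ increases strictly from $-1$ to $1$. Therefore
$$B_{h_2}(z)=\mathbb E\Big[u_z^2\int_0^1h_2'(z+\tau u_z)\,d\tau\Big]$$
is strictly increasing, with values in $(-1,1)$. Set $h(z)=h_2(z)-B_{h_2}(0)z$. This function is convex, $2$-Lipschitz and bounded below, and $h''$ is bounded. By isotropy, $A_h=A_{h_2}$ and $B_h=B_{h_2}-B_{h_2}(0)$. Also, $A_h$ is continuous and $|A_h|\le2\mathbb E|u_xu_z|\le2$.

**A quantity that always increases.** Replacing $v$ by $-v$ if necessary, assume $A_h(0)=-4c_0<0$. Choose $r>0$ such that $A_h\le-3c_0$ on $[-r,r]$. The product $\psi'B_h$ is nonnegative everywhere, and it is bounded below by a positive constant outside $[-r,r]$. Hence, for a large $\Lambda>0$,
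$$-A_h+\Lambda\psi'B_h\ge3c_0\qquad\text{on }\mathbb R .$$
Define
$$W(\theta)=x-\Lambda\psi(z),\qquad F(\theta)=h(z)+\varepsilon\sqrt{1+|\theta|^2},\qquad\varepsilon=\frac{c_0}{d(1+\Lambda)} .$$
This $F$ has the stated regularity, strict convexity and coercivity.

We have $|\nabla W|\le1+\Lambda$, and the mean update of a $1$-Lipschitz function has norm at most $\mathbb E|u|^2=d$. Therefore
$$-\langle\nabla W,G_F\rangle\ge3c_0-\varepsilon d(1+\Lambda)=2c_0\qquad\text{on }\mathbb R^d.\tag{7}$$
In particular, $|G_F|\ge2c_0/(1+\Lambda)$.

**The stochastic iterates.** At every point, $\mathbb E|\hat\nabla F|^2\le V\triangleq(2+\varepsilon)^2\mathbb E|u|^4$. Put $\eta_0=2c_0/(\Lambda V)$ and $X_t=W(\theta_t)-W(\theta_{t-1})$. Let $\mathbb E_{t-1}$ denote expectation given the past. Since $W$ is $\Lambda$-smooth and $(1+\Lambda)$-Lipschitz, (7) gives
$$\mathbb E_{t-1}X_t\ge2c_0\eta_t-\tfrac12\Lambda V\eta_t^2\ge c_0\eta_t,\qquad\mathbb E_{t-1}X_t^2\le(1+\Lambda)^2V\eta_t^2 .$$
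Let $S_t=\sum_{s\le t}\eta_s$. Then
$$\sum_{t\ge2}\frac{\eta_t^2}{S_t^2}\le\eta_0\sum_{t\ge2}\Big(\frac1{S_{t-1}}-\frac1{S_t}\Big)<\infty .$$
So the martingale $\sum_t(X_t-\mathbb E_{t-1}X_t)/S_t$ is bounded in $L^2$ and converges almost surely. Kronecker's lemma yields $\liminf_TW(\theta_T)/S_T\ge c_0$. Since $F\ge\min h+\varepsilon W$, the claim follows. ∎

### B.4 Proof of Thm. 3.1(B2)

We use the following case of the Hopf bifurcation theorem (Guckenheimer and Holmes, 1983, Thm. 3.4.2 and Eq. (3.4.11)). Let $\Omega>0$, and let $r_1,r_2$ be smooth and $O(z^2)$ at zero. If
$$\ell_1\triangleq r_1'''(0)-r_1''(0)r_2''(0)/\Omega<0,$$
then for all small $\tau>0$ the system
$$\dot z=\tau z-\Omega w+r_1(z),\qquad\dot w=\Omega z+r_2(z)\tag{8}$$
has a hyperbolic attracting periodic orbit. We also use the standard fact that such an orbit, in any dimension, persists under perturbations of the field that are $C^1$-small near it.

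**Lemma B.2.** *If $\nu$ satisfies (3) and has a witness, then the mean flow of some $F\in C_c^\infty$ has a hyperbolic attracting periodic orbit.*

*Proof.* Let $\mathcal T$ be the real span of the functions $\cos sz$ and $\sin sz$ for $s>0$. For $h=e^{isz}$ we have $G_h=\hat\nu(sn)e^{isz}$. The linear functional $h\mapsto A_h'(0)$ is thus nonzero on $\mathcal T$, by the witness. The functional $h\mapsto B_h'''(0)$ is also nonzero, by (5) with small $s$. A vector space is not the union of two proper subspaces, so some $h\in\mathcal T$ makes both nonzero. Write $A_j=A_h^{(j)}(0)$ and $B_j=B_h^{(j)}(0)$.

Choose $\lambda$ strictly between $0$ and $-A_1$, and put $\Omega=\sqrt{-\lambda(A_1+\lambda)}$. Consider
$$F_\tau=h(z)+\lambda xz-\tfrac12(B_1+\tau)z^2+\tfrac12|y|^2+\ell\cdot\theta,$$
where the vector $\ell$ is chosen so that $G_{F_\tau}(0)=0$. By (6), the mean flow is
$$\begin{aligned}\dot x&=-(A_h(z)-A_0)-\lambda z,\\ \dot z&=\tau z-\lambda x-(B_h(z)-B_0-B_1z),\\ \dot y&=-y-(C_h(z)-C_h(0)).\end{aligned}$$
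With $w=\lambda x/\Omega$, the first two equations become (8), where
$$r_1=-(B_h-B_0-B_1z),\qquad r_2=-\frac\lambda\Omega(A_h-A_0-A_1z).$$
Consequently
$$\ell_1=-B_3+\frac{A_2B_2}{A_1+\lambda}.$$
Since $B_3\ne0$, this vanishes for at most one $\lambda$, which we avoid. Replacing $(h,\lambda)$ by $(-h,-\lambda)$ preserves $\Omega$ and reverses the sign of $\ell_1$. So we may assume $\ell_1<0$. For a small $\tau>0$, the planar system then has a hyperbolic attracting orbit, of period $T_0$ say.

Along this orbit, the $y$-equation is a stable linear equation with periodic forcing, so it has a unique $T_0$-periodic solution. The variational equation of the full system is block triangular, and its additional Floquet multipliers equal $e^{-T_0}$. The resulting orbit in $\mathbb R^d$ is therefore hyperbolic and attracting.

Finally, take $F=\chi(\cdot/R)F_\tau$ with $R\ge1$. The difference $F-F_\tau$ and its gradient are bounded by $C(1+|\theta|^2)\mathbf 1_{|\theta|>R}$, with $C$ independent of $R$. By (3), $G_F\to G_{F_\tau}$ in $C^1$ on compact sets as $R\to\infty$. The orbit persists for large $R$. ∎

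Lemmas B.1 and B.2 give the orbit in (B2). If $G_F=D\nabla J$, then $\nabla J\neq0$ on the orbit, and $\frac d{dt}J=-\nabla J^\top D\nabla J<0$ along it. This contradicts periodicity. ∎

### B.5 Proofs of Thm. 3.2 and Cor. 3.3

For a $1$-smooth $F$, Taylor's formula gives
$$|G_F-\nabla F|\le M_3/2.\tag{9}$$
The expression in (2) equals $-v\cdot G_H(0)$, and $v\cdot\nabla H=0$. Hence $0\le\delta\le M_3/2$.

**Vanishing of the defect.** If $p$ is elliptical, the reflection $u\mapsto u-2(v\cdot u)v$ preserves $p$ and $H(u)$ and reverses $v\cdot u$. So $\delta=0$.

Otherwise take a witness. The functions $H_\pm=z^2/4\pm h_0(z)/(2t^2)$ are convex, $1$-smooth and constant along $v$. The two values $v\cdot G_{H_\pm}(0)$ differ by $A_{h_0}(0)/t^2\ne0$, so one of them is nonzero. Choosing the sign of $v$ gives $\delta>0$.

The upper bounds rest on the following inequality. Put $e_v=\mathbb E[(v\cdot u)^2Pu]$ and $e=\frac12\mathbb E[|u|^2u]$. Then $|e_v|\le M_3$ and $|e|\le M_3/2$, and both vectors vanish when the third moments do.

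**Lemma B.3.** *Let $F$ be convex and $L$-smooth, and let $\theta-\theta'=Rv$ with $R\ge0$ and $|v|=1$. Then*
$$\langle G_F(\theta),\theta-\theta'\rangle\ge F(\theta)-F(\theta')-L\delta R-\tfrac12LM_4+\langle\nabla F(\theta)-\nabla F(\theta'),e_v\rangle .$$

*Proof.* Write $s=v\cdot u$, $w=Pu$ and $g(r)=F(\theta+w+rv)$. Then
$$v\cdot G_F(\theta)=\mathbb E\big[s(F(\theta+Pu)-F(\theta))\big]+\mathbb E\big[s(g(s)-g(0))\big].$$
The function $F(\theta+P\,\cdot)$ is convex, $L$-smooth and constant along $v$. By (2), the first term is at least $-L\delta$.

For the second term, the mean value theorem gives $s(g(s)-g(0))=s^2g'(\tau)$ with $|\tau|\le|s|$. Convexity and smoothness of $g$ give
$$g(-R)\ge g(\tau)-(R+\tau)g'(\tau),\qquad g(0)\le g(\tau)-\tau g'(\tau)+\tfrac L2\tau^2 .$$
Subtracting, we get $Rg'(\tau)\ge g(0)-g(-R)-Ls^2/2$. Moreover,
$$g(0)\ge F(\theta)+\nabla F(\theta)\cdot w,\qquad g(-R)=F(\theta'+w)\le F(\theta')+\nabla F(\theta')\cdot w+\tfrac L2|w|^2 .$$
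Since $s^2+|w|^2=|u|^2$, it follows that
$$R\,s(g(s)-g(0))\ge s^2\Big[F(\theta)-F(\theta')+(\nabla F(\theta)-\nabla F(\theta'))\cdot w-\tfrac L2|u|^2\Big].$$
Take expectations, using $\mathbb Es^2=1$ and $\mathbb E[s^2|u|^2]\le M_4$. ∎

**Upper bounds.** Scale so that $L=1$, and put $\alpha=1/\kappa$. Write $F=\frac\alpha2|\theta|^2+F_1$, where $F_1$ is convex and $(1-\alpha)$-smooth. Let $\theta-\theta^*=Rv$ and $\Delta=F(\theta)-F(\theta^*)$.

By (6), $G_F(\theta)=\alpha\theta+\alpha e+G_{F_1}(\theta)$. Also $\nabla F(\theta)=\alpha Rv+\nabla F_1(\theta)-\nabla F_1(\theta^*)$, so monotonicity of $\nabla F_1$ gives $|\nabla F_1(\theta)-\nabla F_1(\theta^*)|\le|\nabla F(\theta)|$. Apply Lemma B.3 to $F_1$, and use $2\langle\theta,\theta-\theta^*\rangle=|\theta|^2-|\theta^*|^2+R^2$. With $\bar\delta=(1-\alpha)\delta+\alpha|e|$,
$$\begin{aligned}\langle G_F(\theta),\theta-\theta^*\rangle&\ge\Delta+\tfrac\alpha2R^2-\bar\delta R-\tfrac12M_4-|e_v||\nabla F(\theta)|\\&\ge\Delta-\tfrac12\kappa\bar\delta^2-\tfrac12M_4-|e_v||\nabla F(\theta)|.\end{aligned}\tag{10}$$

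Suppose $G_F(\theta)=0$. If the third moments vanish, (10) gives $2\Delta\le(\kappa-1)^2\delta^2/\kappa+M_4$. In general, $|\nabla F(\theta)|\le M_3/2$ by (9), and $\bar\delta^2\le\delta^2+\alpha|e|^2$ by convexity of the square. Hence $2\Delta\le\kappa\delta^2+M_4+\frac54M_3^2$.

**Lower bounds.** For $v,H$ admissible in (2), put
$$F=\tfrac\alpha2|\theta|^2+(1-\alpha)H+\ell\cdot\theta,\qquad\ell=-\alpha e-(1-\alpha)G_H(0).$$
This function is $1$-smooth and $\alpha$-strongly convex, and $G_F(0)=0$. Since $F(rv)-F(0)=\frac\alpha2r^2+r\,v\cdot\ell$, we have $2(F(0)-\min F)\ge\kappa(v\cdot\ell)^2$. Taking the supremum over $v,H$ gives
$$2\mathcal E\ge\kappa\big((1-\alpha)\delta-\alpha|e|\big)_+^2 .$$
For $e=0$ the right side is $(\kappa-1)^2\delta^2/\kappa$. In general it is at least
$$\kappa(\delta-\alpha M_3)_+^2\ge\kappa\delta^2-2\delta M_3\ge\kappa\delta^2-M_3^2 .$$
Undoing the scaling multiplies $\mathcal E$ by $L\mu^2$. This proves Thm. 3.2. ∎

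**The corollary.** Expanding $|\theta_{t+1}-\theta^*|^2$ and summing gives
$$\frac1T\sum_{t<T}\mathbb E\langle G_F(\theta_t),\theta_t-\theta^*\rangle\le\frac{|\theta_0-\theta^*|^2}{2\eta T}+\frac{\eta V}2 .$$
Insert the rescaled form of (10) with $e=e_v=0$, and apply Jensen's inequality. ∎

### B.6 Proof of Thm. 3.4

For $F\in C^\infty$ with bounded Hessian, $G_F$ is $C^1$, and
$$v^\top DG_F(\theta)v=\int\partial_vF(\theta+u)\,v\cdot\nu(du).\tag{11}$$
Monotonicity means that (11) is nonnegative for all $\theta$ and all unit vectors $v$.

**Part 1, necessity.** Suppose the policy exists. Apply its identity to the test function $\chi(\cdot/R)\partial_vF$. The gradients of these test functions are uniformly bounded for $R\ge1$. Letting $R\to\infty$ shows that (11) equals $\mathbb E\,\partial_v^2F(\theta+a)$, which is nonnegative for convex $F$.

**Part 1, sufficiency.** Let $T_v(F)$ denote (11) at $\theta=0$. We claim that every $F\in C^\infty$ with bounded Hessian satisfies
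$$T_v(F)\ge\inf\partial_v^2F.\tag{12}$$
Indeed, let $\lambda>-\inf\partial_v^2F$. By the Schur complement criterion, $F+\frac\lambda2(v\cdot\theta)^2+C|P\theta|^2$ is convex for large $C$. By (3), $T_v$ takes the value $T_v(F)+\lambda$ on this function. This value is nonnegative, which proves (12).

Let $\omega\perp v$ and $h\in\{\cos,\sin\}$. Applying (12) to $\pm R\sin(v\cdot\theta/R)\,h(\omega\cdot\theta)$ gives
$$\Big|\int\cos(v\cdot u/R)\,h(\omega\cdot u)\,v\cdot\nu(du)\Big|\le\frac1R .$$
Letting $R\to\infty$ yields $v\cdot\hat\nu(\omega)=0$. Hence $\hat\nu(\omega)=i\omega q(\omega)$ for a scalar function $q$. By (5), $q$ is continuous with $q(0)=1$.

Now take distinct $\omega_1,\dots,\omega_m$ and complex numbers $c_1,\dots,c_m$. Choose $v$ orthogonal to none of the differences $\omega_j-\omega_k$ with $j\neq k$. The real function
$$F(\theta)=\tfrac12(v\cdot\theta)^2\sum_j|c_j|^2-\sum_{j\ne k}\frac{c_j\bar c_k\,e^{i(\omega_j-\omega_k)\cdot\theta}}{(v\cdot(\omega_j-\omega_k))^2}$$
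has $\partial_v^2F=|\sum_jc_je^{i\omega_j\cdot\theta}|^2\ge0$. Since $T_v(e^{i\omega\cdot\theta})=-(v\cdot\omega)^2q(\omega)$, (12) gives
$$\sum_{j,k}c_j\bar c_k\,q(\omega_j-\omega_k)\ge0 .$$
By Bochner's theorem, $q$ is the characteristic function of a random vector $a$. Fourier inversion then gives $G_F=\nabla\mathbb EF(\cdot+a)$ for all $F\in C_c^\infty$.

**Part 2.** If there is no witness, then $\omega_j\hat\nu_k(\omega)=\omega_k\hat\nu_j(\omega)$ for all $j,k,\omega$. By Fourier inversion, $DG_F$ is symmetric for every $F\in C_c^\infty$, so $G_F$ is a gradient. Under the hypothesis a witness therefore exists, and Lemma B.2 applies. ∎

### B.7 Proof of Thm. 4.1

**Part 1.** We work in the original variables. Here $\mathbb Eu=0$ and $G_F=\sigma^2\nabla J$, and $J$ is bounded, Lipschitz and $L$-smooth. Let $C$ denote constants independent of $\eta,\beta_2,T$ and the time indices. Put $\gamma=\eta+1-\beta_2$ and $D_t=\operatorname{diag}(\mathbf v_t+\zeta)^{-1/2}$.

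Since $f$ and $u$ are bounded, so are $\mathbf g_t,\mathbf m_t,\mathbf v_t$. Hence
$$C^{-1}I\preceq D_t\preceq CI,\qquad\|D_t-D_{t-1}\|\le C(1-\beta_2),\qquad|\theta_t-\theta_{t-1}|\le C\eta .$$
Define $Z_t=D_t\nabla J(\theta_t)$ and $\Phi_t=\langle Z_t,G_F(\theta_t)\rangle$. Both are bounded and change by at most $C\gamma$ per step. Also $\Phi_t\ge C^{-1}|G_F(\theta_t)|^2$.

For $s\ge N$, the buffer holds $m=NK$ pairs $(u_i,y_i)$, and
$$\mathbf g_s=\frac1{m(m-1)\mu}\sum_{i\ne j}(y_i-y_j)u_i .$$
Let $\mathbb E_{s-N}$ denote expectation given the history through step $s-N$. Given that history, the directions in the buffer are i.i.d. with law $p$.

If $u_i$ is drawn at a later step than $y_j$, then $\mathbb E_{s-N}[y_ju_i]=0$. Otherwise, let $r$ be the step at which $y_j$ is observed. Averaging over $\xi_r$ replaces $y_j$ by $F(\theta_{r-1}+\mu u_j)$, which is within $C\eta$ of $F(\theta_{s-N}+\mu u_j)$. In both cases,
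$$\big|\mathbb E_{s-N}[y_ju_i]-\mathbf 1_{i=j}\,\mu G_F(\theta_{s-N})\big|\le C\eta .$$
Thus $|\mathbb E_{s-N}\mathbf g_s-G_F(\theta_{s-N})|\le C\eta$.

For $N\le s\le t$, compare $Z_t$ with $Z_{s-N}$, condition, and then compare $\Phi_{s-N}$ with $\Phi_t$. This gives
$$\mathbb E\langle Z_t,\mathbf g_s\rangle\ge\mathbb E\Phi_t-C(t-s+N)\gamma .$$
In $\mathbf m_t=(1-\beta_1)\sum_{s=1}^t\beta_1^{t-s}\mathbf g_s$, the indices $s\ge N$ have total weight $1-\beta_1^{(t-N+1)_+}$. Therefore
$$\mathbb E\langle Z_t,\mathbf m_t\rangle\ge\mathbb E\Phi_t-C\gamma-C\beta_1^{(t-N+1)_+}.$$
Smoothness at $\theta_t$ gives $J(\theta_{t-1})-J(\theta_t)\ge\eta\langle Z_t,\mathbf m_t\rangle-C\eta^2$. Summing over $t$ yields $\eta\sum_{t\le T}\mathbb E\Phi_t\le C+C\eta T\gamma$, which is (4). The second claim follows from Jensen's inequality and $|\nabla F-\nabla J|\le L\mu\mathbb E|a|$.

**Part 2.** Normalize and take a witness. For an integer $k\ge2$, let $\mathcal V$ be the four-dimensional span of the sines and cosines of $tz$ and $tz/k$. Consider the linear maps
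$$\Psi_z:\mathcal V\to\mathbb R^2,\qquad\Psi_zh=(A_h(z),B_h(z)).$$
The first coordinate of $\Psi_0h_0$ is nonzero. By (5), $\Psi_0\big(\frac kt\sin\frac{tz}k\big)\to(0,1)$ as $k\to\infty$. So $\Psi_0$ is onto for large $k$. Since $\mathcal V$ is translation invariant, every $\Psi_z$ is then onto.

It follows that $\{(z,h):\Psi_zh=0\}$ is a three-dimensional manifold, and its projection to $\mathcal V$ has measure zero. For $h$ outside this projection, $G_h$ is continuous, periodic in $z$ and nowhere zero. Hence $\inf|G_h|>0$, and we take $f=F=h(z)$. ∎

### B.8 Proof of Prop. 5.1

**Upper bounds for coordinate directions.** Subtracting the affine Taylor polynomial of $H$ at $0$ does not change (2). So we may assume $0\le H(\theta)\le\frac12|P\theta|^2$. In particular, $0\le H(\pm\sqrt d\,e_i)\le\frac d2(1-v_i^2)$.

For the forward law, the expression in (2) is then at most $\frac{\sqrt d}2\sum_i|v_i|(1-v_i^2)$. For the symmetric law it is at most half of this. Concavity of $s\mapsto s^{1/2}-s^{3/2}$, applied to the numbers $v_i^2$, bounds the sum by $\sqrt d(1-1/d)$. This gives $(d-1)/2$ and $(d-1)/4$, respectively.

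**Upper bound for random signs.** Fix all coordinates of $u$ except the $i$-th. Let $g(s)$ be $\partial_iH$ evaluated with that coordinate equal to $s$. Then $0\le g'\le1$ almost everywhere, so
$$\Big|\frac12\int_{-1}^1g(s)\,ds-\frac{g(1)+g(-1)}2\Big|=\Big|\frac12\int_{-1}^1s\,g'(s)\,ds\Big|\le\frac14 .$$
Averaging gives $|\mathbb E[u_iH(u)]-\mathbb E\,\partial_iH(u)|\le\frac14$. Since $v\cdot\nabla H=0$, the expression in (2) is at most $\frac14\sum_i|v_i|\le\sqrt d/4$.

**Lower bounds.** Take $v=\pm(1,\dots,1)/\sqrt d$, with the sign that makes (2) nonnegative. For the forward law, $H=\frac12|P\theta|^2$ gives exactly $(d-1)/2$.

For the other two laws, take $H=\frac12\sum_i\big((P\theta)_i\big)_+^2$. Then $H(\sqrt d\,e_i)=\frac{(d-1)^2}{2d}$ and $H(-\sqrt d\,e_i)=\frac{d-1}{2d}$. For symmetric coordinate directions this gives $\delta\ge\frac{(d-1)(d-2)}{4d}$.

For a sign vector with coordinate average $\bar u$, we have $H(u)=\frac d4(1+\bar u)(1-\bar u)^2$. Using $\mathbb E\bar u^2=1/d$ and $\mathbb E\bar u^4=(3d-2)/d^3$, we obtain
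$$\delta\ge\frac{d^{3/2}}4\,\mathbb E[\bar u^2-\bar u^4]=\frac{\sqrt d}4\Big(1-\frac1d\Big)\Big(1-\frac2d\Big).\qquad∎$$

## Appendix C Limitations

All results concern a fixed radius $\mu$, and the counterexamples depend on it. They do not contradict convergence results in which the radius shrinks. The lower bound in Thm. 3.2 concerns zeros of the mean update, and we do not claim that these zeros always attract. The constant in Thm. 4.1 is not optimized in $d$, $N$ or $K$, so that theorem does not show that query reuse accelerates convergence. Estimators that are nonlinear in the observed values, such as rank-based ones, are not covered.
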